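# The Optimal Number of Backups for Goal-Set Composition in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Boolean Task Algebra (BTA), a task is a set of desired goals. Terrés-Caballero and van Hoof (2026) show that in deterministic MDPs its optimal value function can be assembled from stored per-goal slices, at a cost per state that is linear in the number of goals. We determine how far this cost can be reduced by methods that, like theirs, run the same operations for every task. We allow any sequence of one-step or option backups, designed with full knowledge of the environment. With $n$ goals, $N$ other states and $A$ actions, $2N\sqrt{nA}$ backups always suffice. Our main result is that $\Omega\big(N\sqrt{nA}/\log^2(2n/A)\big)$ backups can be necessary, for all $2\le A\le n$. The linear dependence on the number of goals can therefore be improved to a square root and, up to logarithms, no further.

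## 1 Introduction

Composition lets an agent pay for learning once and then solve many tasks cheaply. The Boolean Task Algebra of Nangue Tasse et al. (2020) achieves this for goal-reaching tasks by applying Boolean operations to extended value functions. Terrés-Caballero and van Hoof (2026) simplify the procedure: they apply the Boolean operations to goal sets and then select one stored slice per goal. This brings the cost of composition down to $\mathcal O(|\mathcal G||\mathcal S||\mathcal A|)$.

Their method still consults every goal at every state. Neighbouring states have closely related values, so one may hope to consult few goals and pass the results between states. In an acyclic environment a single backward pass does this, whatever the number of goals. When there are cycles, different goals need the states to be processed in different orders.

We ask what this conflict costs. We keep the feature that makes goal-set composition a plain array computation, namely that the task supplies the inputs but does not affect the sequence of operations. Within this class, we let the designer know the whole environment and precompute a shortcut between any two states.

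**Contributions.**

1. We give a composition method that uses at most $2N\sqrt{nA}$ backups (Theorem 1). It stores part of each slice and recovers the rest by Bellman sweeps.
2. We prove that this is optimal up to a factor $\mathcal O(\log^2(2n/A))$, for all $2\le A\le n$ (Theorem 2). This is the main result.
3. We deduce the same lower bound on the size of acyclic unrollings of a directed graph that preserve exact distances to $n$ terminals (Corollary 1).

## 2 Related work

**Composition and options.** Nangue Tasse et al. (2022) observed that each slice of an extended value function takes one of only two forms. Terrés-Caballero and van Hoof (2026) formalize this and derive the method above. Their negative result concerns stochastic MDPs, and they give no lower bound for deterministic ones. The backups we count are those of the options framework (Sutton et al., 1999). Jinnai et al. (2019) study the choice of options that minimizes the number of iterations of value iteration.

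**Fixed relaxation orders and acyclic unrollings.** The closest lower bounds are for non-adaptive Bellman–Ford algorithms (Eppstein, 2023; Hu and Kozma, 2024). There the order of relaxations is fixed before the edge weights are known, and only original edges are relaxed. Here the weights are known and all shortcuts are allowed.

Hopset lower bounds (Bodwin and Hoppenworth, 2023) allow shortcuts, but they bound the number of hops. This does not bound the number of backups, since one pass can follow a path with many hops. Assadi et al. (2025) cover shortest paths by several acyclic graphs, with each path lying within one of them. Haeupler et al. (2026) preserve distances approximately with a single acyclic graph of almost linear size, built on copies of the vertices. Corollary 1 concerns the exact version of that object. We know of no earlier lower bound for it in which the overhead is polynomial in the number of terminals.

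**Origins of the techniques.** Theorem 1 uses the familiar combination of a hitting set with hop-limited search (Ullman and Yannakakis, 1991). The lower bound borrows four ideas:

- Displacement vectors enforce unique shortest paths, as in Coppersmith and Elkin (2006).
- A choice among many edges is made through a few binary choices, as in the replacement product (see Reingold et al., 2002).
- States are wired by random permutations, as in random lifts (Amit and Linial, 2002).
- One estimate is a weak form of the inequality of Dvoretzky et al. (1956).

## 3 Framework

**Tasks and assumptions.** An environment is a finite, deterministic, undiscounted MDP with a set $\mathcal G$ of $n$ absorbing goals, $N$ other states and $A$ actions. Non-terminal rewards are negative and shared by all tasks, and every state can reach some goal. A task $M$ is a set of desired goals. Its terminal reward $r_M(g)$ is $r_{\mathcal U}$ at desired goals and $r_\varnothing<r_{\mathcal U}$ at the others.

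**Goal-set composition.** Let $R(s,s')$ be the largest sum of non-terminal rewards along a path from $s$ to $s'$, or $-\infty$ if there is no such path. Then

$$V_M^*(s)=\max_{g\in\mathcal G}\,\{R(s,g)+r_M(g)\}.\tag{1}$$

For a reachable goal, the term in braces is the value of the universal slice if $g$ is desired and of the empty slice otherwise. Equation (1) is thus goal-set composition followed by the maximization over goals that is needed to act. From $V_M^*$ one obtains $Q_M^*$ with $NA$ further additions.

**Definition 1.** A *backup* $(s,s')$, with $s\notin\mathcal G$, is the assignment

$$V(s)\leftarrow\max\{V(s),\,R(s,s')+V(s')\}.$$

A *schedule* is a finite sequence of backups. It may depend on the environment in any way, but not on the task. It is run from $V(g)=r_M(g)$ on goals and $V(s)=-\infty$ elsewhere. It is *exact* if it ends with $V=V_M^*$ for every task $M$.

By the triangle inequality, $V\le V_M^*$ holds throughout. Using a suboptimal path from $s$ to $s'$, or an older value of $V(s')$, can only lower the result. Lower bounds for schedules therefore cover these variants too.

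Equation (1) is a schedule of length $nN$, consisting of all the *lookups* $(s,g)$. The definition also covers synchronous and Gauss–Seidel value iteration, fixed orders of backups with options between arbitrary pairs of states, and all mixtures of these.

## 4 A faster method for composition

Most entries of a slice can be recovered from an entry a few steps closer to the goal. The saving comes from the fact that one Bellman sweep performs a step of this recovery for all goals at once.

**Theorem 1.** *(Proof in Appendix A.1.)* For every environment and every integer $h\ge1$, there is an exact schedule consisting of at most $nN/h$ lookups followed by $h-1$ sweeps of $NA$ one-step backups. In particular, there is an exact schedule of length at most $2N\sqrt{nA}$.

**Computational cost.** For $A\le n$, this computes $Q_M^*$ with $\mathcal O(N\sqrt{nA})$ operations and as many stored numbers. Slice selection needs $\mathcal O(nNA)$ of each, or $\mathcal O(nN)$ when only state values are composed. Unlike slice selection, the new method needs the successor and reward of each state–action pair.

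## 5 A matching lower bound

**Theorem 2.** *(Proof in Appendix A.5.)* There is an absolute constant $c_0>0$ with the following property. For all $2\le A\le n$, some environment with $n$ goals, $A$ actions and $N\le2^{\mathcal O(n^2)}$ other states has no exact schedule shorter than

$$c_0\,\frac{N\sqrt{nA}}{\log^2(2n/A)}.$$

Optimal paths for a single goal never form a cycle, so the difficulty has to come from mixing goals. In our environment, the path towards goal $g$ drifts in coordinate $g$ of an $n$-dimensional position and moves randomly in the other coordinates. Averaged over goals, this motion is reversible up to an error of order $(\log n)/\sqrt n$. A nearly reversible motion cannot keep moving forward in a schedule that updates each state only a few times.

We first record what a schedule must contain.

**Lemma 1.** *(Proof in Appendix A.2.)* Suppose that every finite $|R(s,g)|$ is less than $r_{\mathcal U}-r_\varnothing$. If the optimal path from $s$ to $g$ is unique, then every exact schedule contains a *route* for $(s,g)$. This is a list of backups $(s_0,s_1),\dots,(s_{k-1},s_k)$, executed from last to first, where $s=s_0,s_1,\dots,s_k=g$ lie in this order on the path.

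### 5.1 The environment

We first construct an environment with two actions. Let $d$ be a large even integer, $\mathcal G=\{0,1\}^d$ and $n=2^d$. Set

$$h=\sqrt n,\qquad \ell=3d,\qquad K=n^2,\qquad m=\ell K+2d,\qquad P=n^3h\ell K.$$

A *position* is a vector $x\in X=\{0,\dots,P-1\}^{\mathcal G}$. It is *interior* if all its coordinates lie in $[m,P-m)$. The fraction of positions that are not interior is at most $2nm/P\le4/(n^2h)$.

**Switches and labels.** A *switch* is a triple of vectors in $\mathbb Z^{\mathcal G}$ whose three entries in each coordinate are, in some order, $-K$, $K$ and an integer of absolute value less than $K$. Let $\Sigma$ be the set of switches and put $W=|\Sigma|^\ell\,2^{n^2}$. To each *label* $w\in[W]$ we attach a sequence of $\ell$ switches, using every sequence equally often.

**Rounds.** A *checkpoint* is a state $(x,z,w)\in X\times\{0,1\}^d\times[W]$. For every pair $(z,x)$, fix two permutations $\alpha_{z,x}$ and $\beta_{z,x}$ of $[W]$, to be chosen in Lemma 4. From a checkpoint with interior position, the agent goes through a *round*:

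1. For $j=1,\dots,d$, it chooses a bit $b$. This replaces $z_j$ by $z_j\oplus b$ and adds $1$ to $x_g$ for every goal $g$ with $g_j\ne b$.
2. The label $w$ is replaced by $\alpha_{z,x}(w)$, for the current $z$ and $x$.
3. For each of the $\ell$ switches of the current label, it chooses one of the three vectors, which is added to $x$.
4. The label $w$ is replaced by $\beta_{z,x}(w)$, for the current $z$ and $x$.
5. It repeats stage 1 and arrives at a checkpoint.

A state within a round records $(x,z,w)$ and the progress of the round. Each three-way choice is made in exactly two binary steps, using two auxiliary states. Every round therefore has $8d+2$ steps. Positions stay in $X$ during a round, and we keep only those intermediate states that can be reached from a checkpoint.

**Exits and rewards.** A checkpoint whose position $x$ is not interior leads into its own corridor of $n$ states, one for each goal, in a fixed order. The corridor state for $g$ has an edge to $g$ of cost $1+x_g$. Every other step in the environment costs $\ell K/(8d+2)$, so a round costs $\ell K$. Rewards are the negated costs, scaled down so that Lemma 1 applies.

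Write $C=X\times[W]$. There are $n|C|$ checkpoints, and

$$N\le(11d+3)\,n|C|=2^{\mathcal O(n^2)}.\tag{2}$$

The *canonical choices for $g$* are the bit $b=g_j$ in stages 1 and 5, and the vector with entry $-K$ in coordinate $g$ in stage 3.

**Lemma 2.** *(Proof in Appendix A.2.)* From every checkpoint, the unique optimal path to $g$ makes the canonical choices for $g$ until it enters a corridor.

A canonical round changes $z$ to $z\oplus g$ and then restores it. The checkpoints on an optimal path therefore share one value of $z$. We call the checkpoints with a given $z$ a *sheet*, and identify each sheet with $C$.

This is the purpose of stages 1 and 5. Within a sheet, different goals use different permutations, so each checkpoint has $n$ independently wired successors. The environment stays sparse because all sheets share these permutations.

### 5.2 Optimal paths cannot be put in a common order

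Let $J_g\in\mathbb Z^{\mathcal G}$ be the vector of Hamming distances from $g$. A canonical round for $g$ changes the position by

$$\Delta=2J_g+\xi_1+\dots+\xi_\ell,\tag{3}$$

where the $\xi_i$ are the chosen vectors. In particular, $\Delta_g=-\ell K$.

For the analysis, extend canonical rounds to all checkpoints by computing positions modulo $P$. Each stage is invertible, so the round for $g$ permutes each sheet. Define the *$g$-age* of $x$ as $-\lfloor x_g/(\ell K)\rfloor \bmod h$. It increases by one, modulo $h$, in each round.

A *$g$-block* consists of a checkpoint of $g$-age zero and its next $h-1$ successors. For each $g$ the $g$-blocks partition the sheet, so a sheet has $n|C|/h=\sqrt n\,|C|$ blocks in total.

**The ideal walk.** Let $\lambda$ be the law of a vector with independent coordinates, each of which is $-K$, $K$, or uniform on $\{-K+1,\dots,K-1\}$, with probability $1/3$ each. Let $\lambda_g$ be $\lambda$ conditioned on coordinate $g$ being $-K$. This is the law of the canonical vector in a uniformly random switch.

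An *ideal block* is generated as follows. Choose $g$ uniformly, and choose $x_0$ uniformly among positions of $g$-age zero. Obtain $x_1,\dots,x_{h-1}$ by steps (3), modulo $P$, with independent $\xi_i\sim\lambda_g$. Finally, choose independent uniform labels $w_0,\dots,w_{h-1}$.

The next definition is a coarse record of when each checkpoint is updated.

**Definition 2.** A *pattern* consists of a finite ordered set $\mathcal T$, a partition of $\mathcal T$ into $B_x$ intervals for each position $x$, and a union $L(x,w)$ of these intervals for each $(x,w)\in C$. Each interval for $x$ may belong to $L(x,w)$ for at most $W/2$ labels $w$. The *width* of the pattern is the average of $B_x$ over $X$.

Call a sequence of subsets $L_0,\dots,L_{h-1}$ of an ordered set *passable* if there are $t_0\le\dots\le t_{h-1}$ with $t_i\in L_i$. When sets are attached to checkpoints, call a block passable if its sequence of sets is.

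**Lemma 3.** *(Proof in Appendix A.3.)* For large $n$, a pattern in which an ideal block is passable with probability at least $1/2$ has width at least $\sqrt n/(320d)$.

In Lemma 3 the walk is drawn after the pattern is fixed, whereas a schedule is chosen after the environment. The next lemma shows that this advantage does not help.

**Lemma 4.** *(Proof in Appendix A.4.)* Let $c=\sqrt n/(1000d)$. For large $n$, the permutations can be chosen so that the following holds in every sheet. Whenever its checkpoints $v$ are given pairwise disjoint sets $\tau(v)$ of integers with $\sum_v|\tau(v)|\le c|C|$, at least a quarter of its blocks are not passable.

A block that is not passable forces the schedule to use a shortcut across a whole round, and such a shortcut serves only one goal. This gives the bound for two actions.

**Proposition 1.** *(Proof in Appendix A.5.)* With the permutations of Lemma 4, every schedule that contains a route for every checkpoint and goal has length at least $cn|C|=\Omega(N\sqrt n/\log^2n)$.

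Theorem 2 follows by taking a product of such environments. It also has a purely graph-theoretic form.

**Corollary 1.** *(Proof in Appendix A.5.)* View the environment of Theorem 2 as a weighted digraph with distance $-R$. Let $D$ be an acyclic graph on copies of its vertices, in which every edge is at least as long as the distance between the corresponding vertices. Suppose that every finite distance from a state to a goal is attained by a path in $D$ between copies of the two. Then $D$ has at least $c_0N\sqrt{nA}/\log^2(2n/A)$ edges.

**What lies outside the model?** The lower bound concerns exact values and task-independent schedules. A planner that branches on the task can do better: Dijkstra's algorithm takes time $\mathcal O(NA+N\log N)$. Theorem 2 thus measures the price of replacing such a planner by a fixed computation. We also prove nothing about max-plus circuits whose intermediate values are not attached to states.

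## 6 Conclusion

For fixed schedules of backups, the worst-case cost of composition in deterministic MDPs is $\sqrt{nA}$ per state when $2\le A\le n$, up to a factor $\mathcal O(\log^2(2n/A))$. Thinning the slices and adding Bellman sweeps attains this cost (Theorem 1), and no choice of options or update order does substantially better (Theorem 2).

Our hard environments have exponentially many states. It remains open whether the bound is attained with polynomially many, and whether it extends to arbitrary max-plus circuits.

## References

- A. Amit and N. Linial. Random graph coverings I: General theory and graph connectivity. *Combinatorica*, 2002.
- S. Assadi, G. Hoppenworth and N. Wein. Covering approximate shortest paths with DAGs. *STOC*, 2025.
- G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: Confirming the $\sqrt n$ barrier. *FOCS*, 2023.
- D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 2006.
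- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 1956.
- D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. *WADS*, 2023.
- B. Haeupler, Y. Jiang and T. Saranurak. DAG projections: Reducing distance and flow problems to DAGs. arXiv:2604.04752, 2026.
- J. Hu and L. Kozma. Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv preprint, 2024.
- Y. Jinnai, D. Abel, D. Hershkowitz, M. Littman and G. Konidaris. Finding options that minimize planning time. *ICML*, 2019.
- G. Nangue Tasse, S. James and B. Rosman. A Boolean task algebra for reinforcement learning. *NeurIPS*, 2020.
- G. Nangue Tasse, S. James and B. Rosman. Generalisation in lifelong reinforcement learning through logical composition. *ICLR*, 2022.
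- O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 2002.
- R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.
- E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean Task Algebra. arXiv:2606.04053, 2026.
- J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 1991.

## A Proofs

### A.1 The upper bound

*Proof (Theorem 1).* For each goal $g$, fix a tree of optimal paths to $g$ that spans the states able to reach it. Some residue class of depths modulo $h$ contains at most $N/h$ non-goal states. Perform the lookup $(s,g)$ at these states. After doing so for all goals, perform $h-1$ sweeps, each containing the one-step backup of every state–action pair.

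Every state in the tree of $g$ is at most $h-1$ tree steps from $g$ or from a state with a lookup for $g$. Each sweep propagates values along at least one more tree step. So at the end $V(s)\ge R(s,g)+r_M(g)$ for all $s$ and $g$. Together with (1) and $V\le V_M^*$, this proves exactness.

For $h=\lceil\sqrt{n/A}\rceil$, both $nN/h$ and $(h-1)NA$ are at most $N\sqrt{nA}$. ∎

### A.2 Routes and optimal paths

*Proof (Lemma 1).* Run the schedule on the task $M=\{g\}$. Trace the final value of $V(s)$ back through the backups that produced it. This gives states $s=s_0,\dots,s_k$, ending in a goal, whose backups were executed from last to first and satisfy

$$\sum_{i<k}R(s_i,s_{i+1})+r_M(s_k)=V_M^*(s)=R(s,g)+r_{\mathcal U}>r_\varnothing.$$

The sum is negative, so $s_k=g$ and the sum equals $R(s,g)$. Concatenating optimal paths from each $s_i$ to $s_{i+1}$ therefore gives the unique optimal path from $s$ to $g$. ∎

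*Proof (Lemma 2).* Consider a path to $g$ that starts at position $x$, makes $k$ rounds and enters a corridor at position $y$. Before scaling, its cost is $k\ell K+y_g$ plus a constant depending only on $g$.

A round lowers coordinate $g$ by at most $\ell K$, with equality exactly when all its choices are canonical for $g$. Hence $k\ell K+y_g\ge x_g$, with equality exactly for the canonical path. That path does reach a corridor, because coordinate $g$ decreases in every round. ∎

### A.3 The ideal walk

*Proof (Lemma 3).* Traverse an ideal block greedily. Put $t_0^-=\min\mathcal T$ and

$$t_i^+=\min\{t\in L(x_i,w_i):t\ge t_i^-\},\qquad t_{i+1}^-=t_i^+,$$

where $\min\varnothing=\infty$. The block is passable exactly when all these times are finite.

Given $g$, the position $x_i$ is uniform among positions of $g$-age $i$. For $x$ of $g$-age $i$, let $\mu_{g,x}^\pm$ be the law of $t_i^\pm$ given $g$ and $x_i=x$. Put $\mu_x^\pm=\frac1n\sum_g\mu_{g,x}^\pm$.

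For families $\mu=(\mu_x)$ and $\nu=(\nu_x)$ of laws on $\mathcal T\cup\{\infty\}$, define

$$\langle\mu,\nu\rangle=\mathbb E_x\,\mathbb E_{s\sim\mu_x,\;t\sim\nu_x}\operatorname{sgn}(t-s),\qquad
\|\mu-\nu\|=\mathbb E_x\max_t\big|\mu_x(\le t)-\nu_x(\le t)\big|.$$

Here $x$ is uniform, $s$ and $t$ are independent given $x$, and equal times have sign zero. The pairing is antisymmetric. Since $\operatorname{sgn}(t-s)=\mathbf 1[s<t]+\mathbf 1[s\le t]-1$, we also have

$$|\langle\mu,\nu\rangle-\langle\mu',\nu\rangle|\le2\|\mu-\mu'\|.\tag{4}$$

We bound $\langle\mu^-,\mu^+\rangle$ from both sides.

**Step 1: a small width forces time to advance.** Fix $x$. Draw $s,t^-\sim\mu_x^-$ and a uniform label $w$, all independently. Let $t^+$ be the greedy successor of $t^-$ in $L(x,w)$, so that $t^+\sim\mu_x^+$.

By symmetry, $\mathbb E\operatorname{sgn}(t^--s)=0$. The difference $\operatorname{sgn}(t^+-s)-\operatorname{sgn}(t^--s)$ is never negative. It is at least $1$ when $t^-\le s$ and both lie in one interval $I$ that does not belong to $L(x,w)$. Writing $q_x=\mu_x^-(\mathcal T)$, this event has probability at least

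$$\frac14\sum_I\mu_x^-(I)^2\ge\frac{q_x^2}{4B_x}.$$

The average of $q_x$ is the probability that $t_i^-<\infty$ for a uniform index $i$. By hypothesis this is at least $1/2$. If $B$ is the width, the Cauchy–Schwarz inequality gives

$$\langle\mu^-,\mu^+\rangle\ge\frac{(\mathbb E_xq_x)^2}{4B}\ge\frac1{16B}.\tag{5}$$

**Step 2: averaging over goals removes the drift.** Define $(T\nu)_x=\mathbb E_{\xi\sim\lambda}\,\nu_{x-\xi}$, and define $T_g$ in the same way from $\lambda_g$. These operators do not increase $\|\cdot\|$. We claim that, for any families $\nu_g$ indexed by goals,

$$\Big\|\frac1n\sum_gT_g\nu_g-T\,\frac1n\sum_g\nu_g\Big\|\le\frac3{\sqrt n}.\tag{6}$$

The density of $\lambda_g$ with respect to $\lambda$ is $1+\varepsilon_g$, where $\varepsilon_g=3\cdot\mathbf 1[\xi_g=-K]-1$. Under $\lambda$, the $\varepsilon_g$ are independent with mean $0$ and variance $2$. Move the maximum over $t$ inside the expectation over $\xi$, and substitute $y=x-\xi$, which is uniform and independent of $\xi$. The left side of (6) is then at most

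$$\frac1n\,\mathbb E_y\,\mathbb E_\xi\max_t\Big|\sum_g\varepsilon_g\,\nu_{g,y}(\le t)\Big|.$$

Fix $y$. The expression is convex in each $\nu_{g,y}$, so it suffices to treat point masses. Sorting the goals by the locations of these masses turns the inner sums into partial sums of the $\varepsilon_g$ in a fixed order. By Doob's $L^2$ maximal inequality, their expected maximum absolute value is at most $2\sqrt{2n}<3\sqrt n$. This proves (6).

Applying (6) a total of $\ell$ times gives

$$\Big\|\frac1n\sum_gT_g^\ell\mu_g^+-T^\ell\mu^+\Big\|\le\frac{9d}{\sqrt n}.\tag{7}$$

**Step 3: the shift $2J_g$ is negligible.** For $\xi_i\sim\lambda_g$, the coordinates of $\xi_1+\dots+\xi_\ell$ are independent. The vector $2J_g$ leaves coordinate $g$ unchanged and shifts each other coordinate by at most $2d$. In each other coordinate, some summand comes from the uniform component, except with probability $(2/3)^\ell$. The shift therefore changes the law of the sum, in total variation, by at most

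$$n\Big((2/3)^{3d}+\frac{2d}{2K-1}\Big)\le\frac2{\sqrt n}$$

for large $n$.

If $x$ has nonzero $g$-age, then $\mu_{g,x}^-=\mathbb E_\Delta\,\mu_{g,x-\Delta}^+$, with $\Delta$ as in (3). Indeed, given $g$, the previous position is uniform on its age class, and the step is independent of the past. Positions of $g$-age zero form a fraction $1/h=1/\sqrt n$ of $X$. Combining these facts with (7),

$$\|\mu^--T^\ell\mu^+\|\le\frac{9d+3}{\sqrt n}\le\frac{10d}{\sqrt n}.\tag{8}$$

**Step 4: reversible motion makes no progress.** Let $\zeta$ be a sum of $\ell$ independent vectors of law $\lambda$. Since $\lambda$ is symmetric and $x$ is uniform, the pair $(x-\zeta,x)$ is exchangeable. Antisymmetry then gives $\langle T^\ell\mu^+,\mu^+\rangle=0$.

By (4) and (8), $\langle\mu^-,\mu^+\rangle\le20d/\sqrt n$. Comparing with (5) yields $B\ge\sqrt n/(320d)$. ∎

### A.4 From the ideal walk to a fixed environment

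*Proof (Lemma 4).* Choose all permutations independently and uniformly. We show that a fixed sheet $z$ fails with probability $o(1/n)$, which suffices because there are $n$ sheets. We use repeatedly that $|X|=2^{\mathcal O(n\log n)}$, whereas $W\ge2^{n^2}$.

**Step 1: there are few relevant patterns.** Given the sets $\tau(v)$, let $k_x=\sum_w|\tau(x,w)|$. Cut the integers into $B_x\le2k_x/W+1$ intervals, each containing at most $W/2$ of these $k_x$ times. Let $L(x,w)$ be the union of the intervals that meet $\tau(x,w)$. Take $\mathcal T$ to be the ordered set of cells in the common refinement of all these partitions.

This is a pattern of width at most $2c+1$, with $|\mathcal T|\le U:=(2c+1)|X|$. Every block that is passable for $\tau$ is passable for the pattern.

Choosing $|\mathcal T|$, then the partitions, and then the sets $L(x,w)$, we see that the number of such patterns is at most

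$$U\cdot2^{U|X|}\cdot2^{(2c+1)|C|}\le e^{(2c+2)|C|}.\tag{9}$$

For large $n$ we have $2c+1<\sqrt n/(320d)$. So by Lemma 3, in each of these patterns an ideal block is passable with probability less than $1/2$.

**Step 2: the positions along blocks are nearly ideal.** The canonical round for $g$ leaves position $x$ through the permutation $a_{g,x}=\alpha_{z\oplus g,\,x+J_g}$. It arrives at $x$ through $b_{g,x}=\beta_{z\oplus g,\,x-J_g}$. For fixed $z$, all these permutations are independent. Put $\kappa_{g,x}=a_{g,x}\circ b_{g,x}$. Then all the $\kappa_{g,x}$ and $b_{g,x}$ are again independent and uniform.

For goal $g$, call $(x,u)$ the *visit* to the checkpoint $(x,b_{g,x}(u))$. The next visit is $(x+\Delta,u')$, where $u'=\kappa_{g,x}(u)$ and $\Delta$ is determined by $g$ and the switches of $u'$. Thus the permutations $\kappa$ alone determine the blocks as sequences of visits.

Fix the first visit of a $g$-block. Its positions have distinct ages, so the block uses distinct permutations $\kappa_{g,x}$. Its successive labels $u'$ are therefore independent and uniform, and its steps have exactly the ideal law.

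Now condition on this block and follow a second $g$-block. The two blocks are disjoint, and at most one value of each permutation has been revealed. So each new label is uniform on $[W]$ with at most one value excluded. The law of the second block's steps is within $h/W$ of the ideal law in total variation.

It follows that the fraction of $g$-blocks with a given sequence of positions has the ideal mean, and variance at most $h/|C|+h/W\le2h/W$. There are at most $|X|^h$ such sequences. Hence the expected total variation distance between the empirical and ideal laws of $(g,x_0,\dots,x_{h-1})$ is at most

$$|X|^h\sqrt{2h/W}\le2^{\mathcal O(n^{3/2}\log n)-n^2/2}=o(1/n).$$

By Markov's inequality, this distance is at most $1/8$ except with probability $o(1/n)$. Fix permutations $\kappa$ for which this holds.

**Step 3: a fixed pattern is very unlikely to succeed.** Fix a pattern from Step 1. For each $(g,x)$, the permutation $b_{g,x}$ distributes the sets $L(x,1),\dots,L(x,W)$ over the $W$ visits in uniformly random order.

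Suppose instead that every visit receives $L(x,w)$ for an independent uniform $w$. The $\sqrt n\,|C|$ blocks are then independent, and the expected passable fraction is at most $1/2+1/8$. By Hoeffding's inequality, this fraction exceeds $3/4$ with probability at most $e^{-\sqrt n|C|/32}$.

The true experiment is this independent experiment conditioned on the event that, for every $(g,x)$, each set occurs with its correct multiplicity. For one pair $(g,x)$, that event has probability at least $W!/W^W\ge e^{-W}$.

It also has probability at least $(W+1)^{-2^{B_x}}$. Here we use the following fact (Cover and Thomas, 2006, Theorem 11.1.4). If $Q$ is a law on $k$ symbols whose probabilities are multiples of $1/W$, then $W$ independent samples from $Q$ have empirical law $Q$ with probability at least $(W+1)^{-k}$.

Use the first estimate when $B_x>n$, which holds for at most a fraction $(2c+1)/n$ of positions, and the second otherwise. The conditioning event has probability at least

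$$\exp\big(-(2c+1)|C|-n|X|\,2^n\ln(W+1)\big)\ge e^{-(2c+2)|C|}.$$

A union bound over (9) now shows that some pattern makes more than three quarters of the blocks passable with probability at most

$$\exp\big((4c+4-\sqrt n/32)\,|C|\big)=o(1/n).\qquad∎$$

### A.5 Counting backups

*Proof (Proposition 1).* Fix a route for every checkpoint and goal, and consider only the backups used by these routes. Different occurrences in the schedule count as different backups. Number them from the end of the schedule, so that the numbers increase along each route.

A subpath of a unique optimal path is the unique optimal path between its endpoints. So each backup $(s,s')$ under consideration determines a path. We say that it *covers* the checkpoints on this path other than $s'$. These all lie in one sheet. Call the backup *short* if it covers exactly one checkpoint, and *long* if it covers at least two.

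We show that each sheet has at least $c|C|$ backups covering its checkpoints. If it has more than $c|C|$ short backups, we are done. Otherwise, let $\tau(v)$ be the set of numbers of the short backups that cover $v$. These sets are disjoint, so by Lemma 4 at least a quarter of the blocks are not passable.

At most a fraction $h\cdot4/(n^2h)=4/n^2$ of the blocks contain a position that is not interior. Therefore at least $\sqrt n|C|/8$ blocks are entirely interior and not passable.

Take such a $g$-block. By Lemma 2, the route from its first checkpoint to $g$ covers its $h$ checkpoints in order. If short backups covered them all, the block would be passable. So some long backup on this route has its first covered checkpoint in the block.

The path of a long backup contains a whole round, and the bits chosen in that round spell out $g$. The goal and the first covered checkpoint determine the block. Distinct blocks therefore give distinct long backups, and the sheet has at least $\sqrt n|C|/8\ge c|C|$ of them.

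Summing over the $n$ sheets gives length at least $cn|C|$. By (2), this is at least $N\sqrt n/(1000d(11d+3))$. ∎

*Proof (Theorem 2).* Suppose first that $n/A$ is below a sufficiently large absolute constant. Take a single non-goal state whose $A$ actions lead to distinct goals, with small costs. Lemma 1 forces $A$ backups, which is enough if $c_0$ is small.

Otherwise, let $k=\lfloor A/2\rfloor$ and let $n'$ be the largest power of $4$ not exceeding $n/k$. Take the environment of Proposition 1 with $n'$ goals and, say, $N'$ other states. Form the product whose non-goal states are the $N=(N')^k$ tuples of these states.

For each $j\le k$, two actions move component $j$ at the original cost and leave the other components fixed. If component $j$ reaches goal $g$, the episode ends in the goal $(j,g)$. Add isolated goals to reach $n$ in total, and repeat an action if $A$ is odd. We have $N\le2^{\mathcal O(n^2)}$.

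A *$j$-fibre* is a set of states obtained by fixing all components except $j$. Costs are positive, so an optimal path to $(j,g)$ stays in one $j$-fibre until it reaches the goal. By Lemmas 1 and 2, an exact schedule contains all the routes required by Proposition 1 in each of the $kN/N'$ fibres.

A backup on such a route either joins two distinct states of the fibre or joins one of its states to a goal $(j,g)$. In both cases it determines the fibre. The lower bounds for the fibres therefore add up, to

$$\Omega\Big(\frac{kN\sqrt{n'}}{\log^2n'}\Big).$$

Since $k\ge A/3$ and $n/(4k)<n'\le3n/A$, this is $\Omega\big(N\sqrt{nA}/\log^2(2n/A)\big)$. ∎

*Proof (Corollary 1).* List the edges of $D$ in reverse topological order of their tails. Discard edges between copies of the same vertex, and replace each remaining edge by the backup between the corresponding states.

For every state $s$ and every goal $g$ reachable from it, the path in $D$ that attains their distance is processed from its end to its start. This gives $V(s)\ge R(s,g)+r_M(g)$ for every task $M$. The schedule is therefore exact, and Theorem 2 applies. ∎
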